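# Noise-induced pacemakers and the synchronization threshold of a strongly coupled FitzHugh-Nagumo sheet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n\times n$ identical FitzHugh-Nagumo neurons on a square grid with free edges. Neighbours are coupled by gap junctions of conductance $J$, and each neuron receives an independent noise of fixed intensity. The network starts in synchrony on a limit cycle, assumed nondegenerate and linearly stable at every wavelength. We let $J\to\infty$, with $n$ at least of order $\sqrt J$, and with size and time at most a stretched exponential of $J$. If $J\gg n^{2/3}$, synchrony persists. If $J\asymp n^{2/3}$, the phases converge to the deterministic solution of a viscous Hamilton-Jacobi equation, driven by an explicit boundary flux proportional to the noise variance. If $J\ll n^{2/3}$ and a sign condition holds, waves emitted by the edges spread the population uniformly over the cycle, and the mean voltage stops oscillating. We verify all the assumptions, including the sign condition, on an open set of parameters near a Hopf bifurcation. The proof uses a Hopf-Cole transform of the phase, corrected to fourth order in the fluctuations.

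## 1. Introduction

A long-standing hypothesis in neuroscience is that strong electrical coupling synchronizes large populations of noisy neurons. Quiñinao and Touboul [20] examined it for the all-to-all FitzHugh-Nagumo network. They showed that the mean-field law concentrates as the conductance diverges, and formally identified the limit as a Dirac mass following the noiseless single-neuron equation. In that picture, strong coupling removes the effect of noise.

They left two questions open. Which states arise when network size and coupling diverge together? Can Hopf-Cole transforms describe patterns in spatially extended networks? We address both for a sheet of cells in which, as in tissue, gap junctions connect only cells that touch.

For $i\in\{1,\dots,n\}^2$, the state $X^i=(v^i,x^i)$ solves

$$
\begin{cases}
dv^i_t=\Big(-N(v^i_t)-x^i_t+J\sum_{j\sim i}(v^j_t-v^i_t)\Big)dt+\sigma\,dW^i_t,\\
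dx^i_t=(bv^i_t-ax^i_t)\,dt .
\end{cases}\tag{1.1}
$$

Here $N(v)=v(v-\lambda)(v-1)-I$, the constants $a,b,\sigma$ are positive, and the $W^i$ are independent Brownian motions. The sum runs over the nearest neighbours of $i$ in the square. We write $\varepsilon=1/J$.

For the mean-field model, weak coupling is treated in [17] and periodic solutions are constructed in [15]. The concentration result of [20] has been made quantitative and extended to spatially structured kinetic equations [4, 5, 6]. In those equations each point carries infinitely many neurons.

For finite networks, protection from noise has been estimated by contraction and by linearization [16, 21]. On the grid, contraction gives the sufficient condition $J\gg n^2$. Linearization involves effective resistances and suggests that $J\gg\log n$ should be enough.

Under the assumptions of Section 2, we prove that the threshold is $J\asymp n^{2/3}$. The exponent has a simple explanation. Coupling averages the noise over about $\sqrt J$ cells in each direction. The remaining voltage variance shifts the firing frequency, because $N$ is nonlinear. Within distance $\sqrt J$ of an edge there are fewer cells to average over, and the variance is larger by an amount of order $1/J$. The edge is therefore a source of phase of strength $J^{-1/2}$ per unit length. Phase diffuses with a coefficient of order $J$, so this source imposes a slope of order $J^{-3/2}$. The resulting lag is of order one when $n\asymp J^{3/2}$.

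Several related ideas are known.

- The phase equation, and its Hopf-Cole linearization in the presence of a pacemaker, go back to Kuramoto [13]. Rigorous deterministic results include [2, 7, 11].
- Kopell and Ermentrout [12] showed that the ends of a chain can generate waves through deterministic coupling terms. Such terms vanish at synchrony in (1.1).
- Gerencsér and Hairer [8] showed that renormalization can change the boundary condition of a singular stochastic PDE. This is the closest analogue of our mechanism.
- Noisy oscillator rings are studied numerically in [9]. Hopf-Cole methods for one-dimensional growth models without exact solvability are developed in [1, 22].

Section 2 states the assumptions and results. Section 3 gives uniform bounds for the linearized network. Section 4 constructs the corrected Hopf-Cole transform and identifies the boundary flux. Section 5 takes the large coupling limit. Section 6 derives the three regimes and verifies the assumptions near a Hopf bifurcation.

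## 2. The FitzHugh-Nagumo sheet

### 2.1. Setting, model and definitions

Let $F(v,x)=(-N(v)-x,\;bv-ax)$, $\mathbf e=(1,0)^{\mathsf T}$ and $P=\mathbf e\mathbf e^{\mathsf T}$. Let $\Gamma=(\Gamma_1,\Gamma_2)$ be a nonconstant solution of $\Gamma'=F(\Gamma)$ with least period $T$, and put $A=DF(\Gamma)$. Throughout the paper,

$$X^i_0=\Gamma(0)\quad\text{for all }i.$$

A spatial mode on which the coupling has eigenvalue $-\mu$ obeys the linearized equation

$$Y'=(A(t)-\mu P)Y.\tag{2.1}$$

Let $\psi$ be the phase response curve, that is, the periodic solution of $\psi'=-A^{\mathsf T}\psi$ with $\psi\cdot\Gamma'=1$. Write $\langle\cdot\rangle$ for the average over a period, and set

$$D=\langle\psi_1\Gamma_1'\rangle,\qquad \Lambda=\langle\psi_1\Gamma_1''\rangle,\qquad\beta=\Lambda/D .$$

We make the following assumption.

**(H)** *For $\mu=0$, the nontrivial Floquet multiplier of (2.1) has modulus less than one. For every $\mu>0$, both multipliers have modulus less than one. Moreover $D>0$ and $\Lambda\ne0$.*

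The condition on the multipliers is the master stability condition of [19]. It makes the synchronous orbit of the noiseless network linearly stable for every $n$ and $J$. The loss of synchrony described below is therefore caused by the noise.

For $\mu>0$, let $S_\mu(t)$ be the variance of $Y_1$ in the periodic regime of

$$dY=(A(t)-\mu P)Y\,dt+\mathbf e\,dW.\tag{2.2}$$

We define the frequency shift per mode, the boundary flux and the Robin coefficient by

$$\Phi(\mu)=-\tfrac12\big\langle\psi_1N''(\Gamma_1)S_\mu\big\rangle,\qquad
\varpi=\frac{\sigma^2}{4\pi}\int_0^\infty\Phi(k^2)\,dk,\qquad\gamma=\frac{\beta\varpi}{D}.\tag{2.3}$$

**Remark.** The integral converges. At infinity, $S_\mu=O(1/\mu)$ by (3.6) below. At $\mu=0$, the Floquet decomposition shows that $S_\mu$ has at most a simple pole, with residue proportional to $(\Gamma_1')^2$. This pole disappears from $\Phi$, because

$$\psi_1N''(\Gamma_1)(\Gamma_1')^2=-(\psi\cdot\Gamma'')'.\tag{2.4}$$

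### 2.2. Summary of the main results

Put $L_\varepsilon=n\varepsilon^{3/2}$. The first result identifies the dynamics at the critical scale.

**Theorem 1.** *Assume (H). There are deterministic constants $\omega_\varepsilon\to1$, independent of $n$, with the following property. Suppose that $\varepsilon\to0$ and $L_\varepsilon\to L\in(0,\infty)$. Let $h$ solve*

$$\partial_\tau h=D\Delta h+\Lambda|\nabla h|^2\ \text{ in }(0,L)^2,\qquad D\,\partial_{\mathbf n}h=\varpi\ \text{ on the boundary},\qquad h(0,\cdot)=0,\tag{2.5}$$

*where $\mathbf n$ is the outward normal. Then, for every $\tau_0>0$,*

$$\sup_{t\le\tau_0/\varepsilon^2}\ \max_i\ \Big|X^i_t-\Gamma\big(\omega_\varepsilon t+h(\varepsilon^2t,Li/n)\big)\Big|\longrightarrow0\quad\text{in probability.}$$

The function $Y=e^{\beta h}$ solves the heat equation with the Robin condition $\partial_{\mathbf n}Y=\gamma Y$. Let $\Psi_L$ be the positive eigenfunction of this problem. It is constant only if $\varpi=0$. For $\gamma>0$,

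$$\Psi_L(x_1,x_2)=\cosh\big(k(x_1-L/2)\big)\cosh\big(k(x_2-L/2)\big),\qquad k\tanh(kL/2)=\gamma .$$

The second result describes both sides of the threshold, over much longer times.

**Theorem 2.** *Assume (H). There is $\eta>0$ such that the following holds for each $c_0>0$. Let $\varepsilon\to0$ with*

$$c_0\varepsilon^{-1/2}\le n\le\exp(\varepsilon^{-\eta}),\qquad t_\varepsilon\le t_{\max}:=\exp(2\varepsilon^{-\eta}).$$

*Then $\sup_{t\le t_{\max}}\max_i\operatorname{dist}(X^i_t,\Gamma)\to0$, and the following limits hold. All limits are in probability.*

1. *(Clamping.) If $L_\varepsilon\to0$, then $\sup_{t\le t_{\max}}\max_{i,j}|X^i_t-X^j_t|\to0$.*

2. *(Phase locking.) If $L_\varepsilon\to L\in(0,\infty)$ and $\varepsilon^2t_\varepsilon\to\infty$, there are random phases $\vartheta_\varepsilon$ such that*
$$\max_i\big|X^i_{t_\varepsilon}-\Gamma\big(\vartheta_\varepsilon+\beta^{-1}\log\Psi_L(Li/n)\big)\big|\to0 .$$

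3. *(Loss of the population rhythm.) If $L_\varepsilon\to\infty$, $\gamma>0$ and $t_\varepsilon\ge4n/(D\gamma\sqrt\varepsilon)$, then for every continuous $f$,*
$$\frac1{n^2}\sum_if(X^i_{t_\varepsilon})\to\langle f(\Gamma)\rangle .$$

All the hypotheses hold on an open set of parameters.

**Proposition 3.** *Suppose that*

$$0<10a(\lambda^2-\lambda+1-3a)<9(b-a^2).\tag{2.6}$$

*Let $I_H$ be a current at which an equilibrium satisfies $N'(v_*)=-a$. For $I$ close enough to $I_H$, on the side where this equilibrium is unstable, the bifurcating cycle satisfies (H), with $\Lambda>0$ and $\varpi>0$. In particular $\gamma>0$.*

For example, (2.6) holds for $\lambda=4$, $a=0.005$, $b=0.1$.

**Remark.** The sizes $n\sqrt\varepsilon\to0$, omitted from Theorem 2, are covered by the usual contraction argument. Let $V_1,V_2$ be the expected empirical variances of $v$ and $x$. Since $N'$ is bounded below,

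$$V_1'\le-\big(8/(n^2\varepsilon)-C\big)V_1+V_2+\sigma^2,\qquad V_2'\le-aV_2+b^2V_1/a.$$

Hence both variances are $O(n^2\varepsilon)$, uniformly in time.

The difficulty in Theorems 1 and 2 is the precision required. Local fluctuations have size about $\delta=\sqrt\varepsilon$, while the pattern forms in time $\delta^{-4}$. The drift must therefore be controlled up to $o(\delta^4)$, without an explicit invariant measure or a comparison principle. We do this with perturbed test functions, in the manner of [18].

## 3. Uniform bounds for the linearized equation

Set $\delta=\sqrt\varepsilon$ and $\ell=n\delta\ge c_0$. Place neuron $i$ at $y=\delta(i-(\frac12,\frac12))\in[0,\ell]^2$. Call the lines $\{y_j\in\ell\mathbb Z\}$ *mirrors*, and let $\mathfrak G$ be the group generated by the reflections in them. Extend $X$ and $W$ to $\mathfrak G$-invariant fields on $\delta(\mathbb Z+\frac12)^2$. Then (1.1) becomes

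$$dX=(F(X)+P\Delta X)\,dt+\sigma\mathbf e\,dW.\tag{3.1}$$

On lattice fields, $\Delta$ is the five-point Laplacian of mesh $\delta$. Its symbol is $-\mu(k)$, where $\mu(k)=4\delta^{-2}\sum_j\sin^2(\delta k_j/2)$. We write $\nabla_j$ and $\nabla_j^\pm$ for centred and one-sided difference quotients. The boundary now appears only through the correlations of the noise.

We write $|z|_+=1+|z|$, and $U\lesssim V$ for $U\le C|\log\delta|^CV$. Constants never depend on $n$ or $\delta$.

For small complex $\mu$, equation (2.1) has a simple analytic Floquet exponent $\nu(\mu)=-D\mu+O(\mu^2)$. Its periodic right and left vectors $\phi_\mu,\psi_\mu$ can be chosen analytic, with $\phi_0=\Gamma'$, $\psi_0=\psi$ and $\psi_\mu\cdot\phi_\mu=1$. Fix a smooth cutoff $\mathfrak m(\mu)$, equal to one near zero and with sufficiently small support. Let $Q_\theta$ be the Fourier multiplier $\mathfrak m\,\phi_\mu(\theta)\psi_\mu(\theta)^{\mathsf T}$.

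Let $U_t=U_t(\theta)$ be the propagator of $w'=(A+P\Delta)w$ from time $\theta$ to time $\theta+t$. Split it into $U_t^c=U_tQ_\theta$ and $U_t^s=U_t-U_t^c$. Finally, let $\rho=e^{\Delta}$, write $\bar w=\rho w$, and define

$$\Pi_\theta w=w-\big(\psi(\theta)\cdot\bar w(0)\big)\Gamma'(\theta).$$

This projection removes a uniform phase shift.

**Lemma 4.** *For every $m$, the following kernel bounds hold, also after any fixed number of derivatives in $\theta$:*

$$\sum_z|z|_+^m|U_t^s(z)|\le Ce^{-ct},\qquad\sum_z|z|_+^m|U^s_t(z)\mathbf e|^2\le\frac{C\delta^2e^{-ct}}{t+\delta^2},\tag{3.2}$$

$$|U_t^c(z)|\le\frac{C\delta^2}{1+t}\Big(1+\frac{|z|}{\sqrt{1+t}}\Big)^{-m}.\tag{3.3}$$

*Let $\mathcal K(z')$ be the kernel of $w\mapsto(\Pi_{\theta+t}U_tw)(z)$, and put $r=|z|_++\sqrt t$. Then, likewise,*

$$\sum_{z'}(1+|z'|/r)^m|\mathcal K(z')|\le C\min(1,|z|_+/\sqrt t),\tag{3.4}$$

$$\sum_{z'}(1+|z'|/r)^m|\mathcal K(z')\mathbf e|^2\le\frac{C\delta^2}{t+\delta^2}\min(1,|z|_+^2/t).\tag{3.5}$$

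*Proof.* Since $\Gamma$ is analytic, we may take $\theta$ in a complex strip and $\mu$ complex. Solutions of (2.1) satisfy

$$\tfrac12\big(b|Y_1|^2+|Y_2|^2\big)'=-b\operatorname{Re}(\mu+N'(\Gamma_1))|Y_1|^2-a|Y_2|^2 .$$

For large $\operatorname{Re}\mu$ they are therefore $O(e^{-at})$. If $Y(0)=\mathbf e$, variation of constants in the first component and then in the second gives

$$|Y(t)|\le C\big(e^{-t\operatorname{Re}\mu/2}+e^{-at/2}/\operatorname{Re}\mu\big).\tag{3.6}$$

The solution starting from $(0,1)$ equals $e^{-at}(0,1)$ minus a time convolution of $e^{-at}$ with solutions starting from $\mathbf e$. That convolution is $O(e^{-at/2}/\operatorname{Re}\mu)$.

For bounded $\mu$, assumption (H) and compactness give exponential decay of the symbol of $U^s_t$ and of its derivatives. Also $\operatorname{Re}\mu(k+ik')\ge\mu(k)-C$ for $|k'|\le1$. By Cauchy's estimates, every derivative in $(\theta,k)$ of the symbol of $U_t^s-e^{-at}(\mathrm{Id}-P)$ is thus bounded on $[-\pi/\delta,\pi/\delta]^2$ by

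$$Ce^{-ct}\big(e^{-c|k|^2t}+|k|_+^{-2}\big).$$

Plancherel's identity gives the second bound in (3.2). Cauchy-Schwarz then gives the first for $t\ge1$. For $t\le1$, the first bound follows from the Duhamel series around $e^{tP\Delta}$.

The symbol of $U_t^c$ is $\mathfrak m\,e^{\nu t}\phi_\mu(\theta+t)\psi_\mu(\theta)^{\mathsf T}$, with $\nu\le-c|k|^2$. Integration by parts gives (3.3).

For $t\le|z|_+^2$, the bounds (3.4) and (3.5) follow from (3.2) and (3.3). For larger $t$, the contribution of $U^s_t$ is exponentially small. The symbol of the remaining part contains the factor

$$e^{ik\cdot z}\phi_\mu-e^{-\mu}(\psi\cdot\phi_\mu)\Gamma',$$

evaluated at $\theta+t$. This factor vanishes at $k=0$ for every $\theta$. It improves (3.3) by $|z|_+/\sqrt t$, as required. ∎

A *form* is a polynomial in a field $w:\delta\mathbb Z^2\to\mathbb R^2$, with coefficients periodic in $\theta$:

$$p(\theta;w)=\sum_k\sum_{z_1,\dots,z_k}p_k(\theta;z_1,\dots,z_k)[w(z_1),\dots,w(z_k)].$$

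It has *size $M$ at scale $r$* if, for all $j,m,k$,

$$\sup_\theta\sum_{z_1,\dots,z_k}|\partial_\theta^jp_k|\,(1+\max_i|z_i|/r)^m\lesssim M.$$

We call a form:

- *local* if it has size $1$ at scale $1$;
- *even* if it is unchanged by $w(z)\mapsto w(-z)$;
- *invariant* if $p(\theta;w+c\Gamma'(\theta))=p(\theta;w)$ for all constants $c$.

Difference operators act on forms by translating $w$. Put

$$U_t^*p(\theta;w)=p(\theta+t;U_tw),\qquad\mathcal Dp=\partial_\theta p+\partial_wp\cdot(A+P\Delta)w,\qquad\mathcal Cp=\frac{\sigma^2}{2\delta^2}\sum_z\partial^2_{w_1(z)}p .$$

The operator $\mathcal D$ generates $U_t^*$, and all three operations preserve invariance.

Let $p$ be invariant and homogeneous of degree $k$, with size $M$ at scale $r\ge1$. Since $p=p\circ\Pi$, estimate (3.4) shows that

$$U_t^*p\ \text{ has size }M\min(1,r/\sqrt t)^k\ \text{ at scale }r+\sqrt t.\tag{3.7}$$

The operator $\mathcal C$ can be removed by Wick ordering.

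**Lemma 5.** *There is an invertible linear map $\mathcal W$ on invariant forms of degree at most four such that $\mathcal W(\mathcal D+\mathcal C)=\mathcal D\mathcal W$. Both $\mathcal W$ and $\mathcal W^{-1}$ are the identity plus terms lowering the degree by two or four. They preserve evenness, and they preserve size at every scale $1\le r\le1/\delta$.*

*Proof.* Take independent two-sided Brownian motions $B(z)$, $z\in\delta\mathbb Z^2$, and put

$$\mathcal N_\theta=\frac\sigma\delta\int_{-\infty}^\theta\Pi_\theta U_{\theta-s}(s)\,\mathbf e\,dB_s .$$

By (3.5), the covariance of $\mathcal N_\theta(z)$ and $\mathcal N_\theta(z')$ is $O(\log(|z|_+|z'|_+/\delta))$. The same holds for its derivatives in $\theta$.

Set $\mathcal Wp(\theta;w)=\mathbb E\,p(\theta;w+\mathcal N_\theta)$. The mapping properties follow from Wick's formula. Let $\mathcal P_t$ be the Ornstein-Uhlenbeck semigroup generated by $\mathcal D+\mathcal C$. Splitting the integral defining $\mathcal N_{\theta+t}$ at time $\theta$ gives $\mathcal W\mathcal P_t=U_t^*\mathcal W$ on invariant forms. Differentiate at $t=0$. ∎

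## 4. The corrected Hopf-Cole transform

Near the cycle, define a smooth phase $\Theta$ by

$$\psi(\Theta(X))\cdot\big(X-\Gamma(\Theta(X))\big)=0,\qquad \Theta(\Gamma(\theta))=\theta.$$

Let $\theta(t,y)=\Theta(\bar X(t,y))$, lifted continuously from $\theta(0,y)=0$. For a frequency $\omega$ chosen below, put

$$Z=e^{\beta(\theta-\omega t)},\qquad\xi^y(z)=\delta^{-1}\big(X(y+z)-\Gamma(\theta(y))\big).$$

Let $K=\delta^{-\kappa}$. The small constant $\kappa>0$ is fixed last, and the exponents in factors $K^C$ do not depend on it. In this section we work under the a priori bound

$$|\xi^y(z)|\le K\big(|z|_+^{1/10}+\delta|z|\big)\qquad\text{for all }y,z.\tag{4.1}$$

It implies that the first and second difference quotients of $\bar X$ and $\theta$ are bounded by $C\delta K$.

Let $d(y)$ be the distance to the mirrors and $d_c(y)$ the distance to $\ell\mathbb Z^2$. The *bulk* is the possibly empty set $\{d>\delta^{-3/4}\}$.

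**Proposition 6.** *There are a frequency $\omega=\omega_\varepsilon$, a number $\gamma_\varepsilon$ and a function $\mathfrak q$ on $\delta(\mathbb Z+\frac12)$, all independent of $n$, such that*

$$|\omega-1|\lesssim\delta^2,\qquad|\mathfrak q(s)|\lesssim|s|_+^{-m}\ \text{ for all }m,\qquad\delta\sum_s\mathfrak q(s)=2D\gamma_\varepsilon,\qquad\gamma_\varepsilon\to\gamma .$$

*Let $q(y)$ be the sum over all mirrors of $\mathfrak q$ evaluated at the signed distance from $y$ to the mirror. As long as (4.1) holds, there is an adapted field $\mathcal Z$ with $|\mathcal Z-Z|\le\delta K^CZ$ and*

$$d\mathcal Z=\big(D\Delta\mathcal Z+\delta^2qZ+E_0+\nabla\!\cdot\!E_1+\nabla^2E_2\big)dt+\sum_z\mathfrak g(y,z)\,dW(y+z).\tag{4.2}$$

*Here $\nabla^2E_2$ denotes a finite sum of second difference quotients, and*

$$|E_0|\lesssim\big(\delta^4K^{-1}+\delta^3K^C\mathbf 1_{d\le\delta^{-3/4}}+\delta^2|d_c|_+^{-4}\big)Z,\qquad|E_1|\le\delta^3K^CZ,\qquad|E_2|\le\delta K^CZ .$$

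*Moreover $|\mathfrak g(y,z)|\le Z(y)\mathfrak g_0(z)$, where $\mathfrak g_0$ is deterministic and $\sum_z\mathfrak g_0(z)\le K^C$.*

*Proof.* We look for $\omega=1+\delta^2\omega_2+\delta^4\omega_4$. Write $\mathcal M$ for the Itô drift, and $[p](y)=Z(y)\,p(\theta(y);\xi^y)$. In this proof, $\mathcal O(\delta^j)$ denotes a field bounded by $\delta^jK^CZ$.

Since $\Pi_{\theta(y)}\xi^y=\xi^y$, a form evaluated on $\xi^y$ may be replaced by the invariant form $p\circ\Pi$. Taylor expansions are taken in the amplitude $\delta$ of $X=\Gamma+\delta\xi$. The mesh stays inside the forms, whose bounds are uniform in it.

**Step 1 (Two expansion rules).** Write $F(\Gamma+w)=\Gamma'+Aw+F_2(w)+F_3(w)$, where $F_2(w)=-\frac12N''(\Gamma_1)w_1^2\mathbf e$ and $F_3(w)=-w_1^3\mathbf e$. Itô's formula gives

$$d\theta=(1+\delta\mathfrak a)\,dt+\sigma\mathfrak b\,d\bar W,\qquad\mathfrak b=D\Theta(\bar X)\mathbf e,$$

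where the leading term of $\mathfrak a$ is $\psi\cdot P\Delta\bar\xi(0)$. Put

$$c(z)=\delta^{-2}\sum_{g\in\mathfrak G}\rho(g(y+z)-y),\qquad \bar c=\sum_z\rho(z)c(z).$$

Both are bounded. For invariant $p$ we have $\partial_wp\cdot\Gamma'=0$, and hence $\partial_\theta\partial_wp\cdot\Gamma'=-\partial_wp\cdot\Gamma''$. A second application of Itô's formula gives

$$
\begin{aligned}
Z^{-1}\mathcal M[p]={}&(\mathcal D+\mathcal C+\mathcal C_y)p+\beta(1-\omega)p+\delta\mathfrak a(\beta+\partial_\theta)p+\delta\,\partial_wp\cdot(F_2+\delta F_3)\\
&+\delta\sigma^2\mathfrak b\,(\beta+\partial_\theta)\partial_wp\cdot(c\,\mathbf e)+\tfrac12\sigma^2\mathfrak b^2\bar c\,\big(\delta\,\partial_wp\cdot\Gamma''+\delta^2(\beta+\partial_\theta)^2p\big).
\end{aligned}\tag{4.3}
$$

The operator $\mathcal C_y$ comes from the mirror images of the noise:

$$\mathcal C_y=\frac{\sigma^2}{2\delta^2}\sum_{g\ne\mathrm{id}}\sum_z\partial_{w_1(z)}\partial_{w_1(g(y+z)-y)} .$$

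By (4.1), a form of degree $k$ and size $M$ at scale $r\le2\delta^{-1/2}$ satisfies

$$|p(\theta;\xi^y)|\lesssim M(Kr^{1/10})^k.\tag{4.4}$$

For such forms, the image terms in the bulk are smaller than any power of $\delta$. In the bulk, (4.3) therefore expands as

$$(\mathcal D+\mathcal C)p+\delta\mathcal R_1p+\delta^2\mathcal R_2p+\cdots.$$

The operators $\mathcal R_j$ do not depend on $y$, and they preserve size, scale and evenness. The operator $\mathcal R_1$ changes the degree by $\pm1$. Truncating before order $\delta^j$ leaves an error at most $\delta^jMK^Cr^{(k+2)/10}$.

The second rule moves differences outside the brackets. Let $V$ be invariant and local, with symbol supported in bounded frequencies, so that its differences are also local. With $\vartheta=\theta(y+z)-\theta(y)$, invariance gives

$$[V](y+z)=Z(y)e^{\beta\vartheta}\,V\Big(\theta+\vartheta;\ \xi^y(z+\cdot)-\delta^{-1}\big\{\Gamma(\theta+\vartheta)-\Gamma(\theta)-\vartheta\Gamma'(\theta+\vartheta)\big\}\Big).$$

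The expression in braces is $O(\vartheta^2)$. Also, $\vartheta$ is a smooth function of $\theta$ and $\delta\bar\xi^y(z)$ that vanishes with the latter. Expanding and applying the discrete Leibniz rule in $z$, we obtain

$$\nabla^j[V]=[\nabla^jV+\delta V'+\delta^2V'']+\mathcal O(\delta^3),\qquad j=1,2.\tag{4.5}$$

Here $V'$ and $V''$ are local. The degrees in $V'$ differ from those in $V$ by $\pm1$, and $V'$ has the reflection parity of $\nabla^jV$.

**Step 2 (Linear terms).** Let $B_0$ be the periodic solution of $B_0'+\beta B_0=\beta\psi_1\Gamma_1'$. Its mean is $D$. Near the cycle, set

$$G=e^{\beta\Theta},\qquad B(X)=B_0(\Theta)+\beta\psi(\Theta)\cdot P(X-\Gamma(\Theta)).$$

On the cycle, $D(GB)=DG\,P$, as one checks on $\Gamma'$ and on $\ker\psi$. Moreover $D\Theta(X)=\psi/(1-\psi'\cdot(X-\Gamma))$, so $D\Theta(\bar X)\,\rho F(X)-1$ has no term linear in $\xi$. It follows that

$$\mathcal MZ=\Delta\big(ZB(\bar X)\big)+\beta(1-\omega)Z+\delta^2\big[f_2+(\mathcal C+\mathcal C_y)H\big]+\mathcal O(\delta^3).\tag{4.6}$$

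Here $H(w)=\frac12e^{-\beta\theta}D^2G(\Gamma)[\bar w,\bar w]$. The form $f_2$ is the composition with $\Pi$ of

$$\beta\psi\cdot\rho F_2(w)+\mathfrak B_\theta(\bar w,\Delta\bar w)-\tfrac12e^{-\beta\theta}\sum_{j,\pm}D^2(GB)(\Gamma)[\nabla_j^\pm\bar w,\nabla_j^\pm\bar w].\tag{4.7}$$

All fields in these formulas are evaluated at $0$, and $\mathfrak B_\theta$ is a bilinear form on $\mathbb R^2$.

The choice $\beta=\Lambda/D$ produces a cancellation. Evaluate (4.7) on the phase ramp $w(z)=(k\cdot z)\Gamma'$, which $\Pi$ leaves unchanged. The first term has mean zero by (2.4), and the second vanishes. For the third,

$$e^{-\beta\theta}D^2(GB)[\Gamma',\Gamma']=(\beta+\partial_\theta)^2B_0-\beta\psi_1\Gamma_1''.$$

Hence

$$\big\langle f_2((k\cdot z)\Gamma')\big\rangle=|k|^2(\beta\Lambda-\beta^2D)=0.\tag{4.8}$$

Let $\tilde B$ be a periodic primitive of $B_0-D$. By (4.3), $\mathcal M[\tilde B]=Z(B(\bar X)-D)+\mathcal O(\delta)$. Subtracting $\Delta[\tilde B]=\mathcal O(\delta)$ from $Z$ therefore replaces the first term of (4.6) by $D\Delta Z+\Delta\mathcal O(\delta)$.

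**Step 3 (Quadratic terms).** We construct even, invariant, local quadratic forms $\chi_2$ and $V_{jl}$, the latter with bounded frequency support, such that

$$f_2+\mathcal D\chi_2=\sum_{j,l}\nabla_j\nabla_lV_{jl}.\tag{4.9}$$

Each term of $U_t^*(f_2-f_2\circ Q)$ contains a factor $U_t^s$. Its integral over $t\ge0$ is thus a local form, whose image under $\mathcal D$ cancels $f_2-f_2\circ Q$.

Express the remaining part $f_2\circ Q$ in the scalar Fourier variables $\psi_{\mu(k)}\cdot\hat w(k)$. Put

$$\mu_1=\mu(k),\qquad\mu_2=\mu(k'),\qquad\mu_3=\mu(k+k').$$

By (4.7), its symbol is $\mathfrak m(\mu_1)\mathfrak m(\mu_2)\,s(\theta;\mu_1,\mu_2,\mu_3)$. The function $s$ is analytic near zero, independent of $\delta$, and symmetric in $\mu_1,\mu_2$. We suppress the cutoffs below.

On such symbols, $\mathcal D$ acts as $\partial_\theta+\Sigma$, where $\Sigma=\nu(\mu_1)+\nu(\mu_2)$. Invariance means vanishing when $k=0$ or $k'=0$. The nonzero Fourier modes in $\theta$ are removed by dividing by $2\pi ij/T+\Sigma$, $j\ne0$. It remains to treat $\langle s\rangle$.

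Use the coordinates

$$\alpha_1=\mu_3+\mu_1-\mu_2,\qquad\alpha_2=\mu_3-\mu_1+\mu_2,\qquad\alpha_3=\mu_3-\mu_1-\mu_2 .$$

The sets $\{k'=0\}$, $\{k=0\}$ and $\{k+k'=0\}$ are mapped onto segments of the first, second and third axes, respectively. By invariance and analyticity, $\langle s\rangle$ vanishes on the first two axes. On the third axis, $\langle s\rangle=O(\alpha_3^2)$ by (4.8), and $\Sigma=D\alpha_3+O(\alpha_3^2)$. Thus

$$\chi(\alpha_3)=-\langle s\rangle(0,0,\alpha_3)\big/\Sigma(0,0,\alpha_3)$$

is analytic and vanishes at zero. It defines an invariant form, which is the last part of $\chi_2$.

The remainder $\tilde s=\langle s\rangle+\Sigma\chi$ is symmetric in $\alpha_1,\alpha_2$ and vanishes on all three axes. The function $\tilde s(\alpha)-\tilde s(\alpha_1+\alpha_2,0,\alpha_3)$ vanishes when $\alpha_1\alpha_2=0$. Consequently

$$\tilde s=\alpha_1\alpha_2\,s_1+(\alpha_1+\alpha_2)\,\alpha_3\,s_2$$

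with $s_1,s_2$ analytic. Now $\alpha_1+\alpha_2=2\mu(k+k')$, and

$$\alpha_1=8\delta^{-2}\sum_j\sin\tfrac{\delta(k_j+k_j')}2\,\sin\tfrac{\delta k_j}2\,\cos\tfrac{\delta k_j'}2,$$

with the symmetric formula for $\alpha_2$. Each term of $\tilde s$ is therefore the symbol of some $\nabla_j\nabla_l$ times a smooth even symbol vanishing at $k=0$ and at $k'=0$. This proves (4.9).

The same construction applies to an even, invariant, local linear form $l$. Its averaged scalar symbol is even and vanishes at zero, so it vanishes to second order. This gives

$$l+\mathcal D\chi_l=\nabla\!\cdot\!V_l,\tag{4.10}$$

with $\chi_l$ and $V_l$ invariant and local, and $V_l$ of bounded frequency support.

**Step 4 (The boundary potential).** Add $\delta^2[\chi_2]$ and use (4.5) and (4.9). Apart from second differences and $-\beta\omega_2$, the only term left at order $\delta^2$ is

$$(\mathcal C+\mathcal C_y)(H+\chi_2)=\sum_{g\in\mathfrak G}q_g,\qquad q_g(y,\theta)=\frac{\sigma^2}{\delta^2}\sum_zM_\theta\big(z,g(y+z)-y\big).$$

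Here $M_\theta$ is the symmetric voltage-voltage kernel of $H+\chi_2$. We claim that, together with derivatives in $\theta$,

$$|q_g(y,\theta)|\lesssim|gy-y|_+^{-m}.\tag{4.11}$$

One of the two arguments of $M_\theta$ has length at least $|gy-y|/2$. The kernels of $H$ and of the low-frequency part of $\chi_2$ are $O(\delta^4|z|_+^{-m}|z'|_+^{-m})$, which suffices for these parts. For the time integral in Step 3, apply Cauchy-Schwarz in $z$ and use (3.2) and (3.3). The weighted sum is at most $C\int_0^\infty e^{-ct}(t+\delta^2)^{-1}dt\lesssim1$. This proves (4.11).

Choose $\beta\omega_2=\langle q_{\rm id}\rangle$. Let $\tilde q$ be the mean-zero primitive in $\theta$ of $\sum_g(q_g-\langle q_g\rangle)$. Subtracting $\delta^2[\tilde q]$ removes the oscillating part. The reflections in mirrors give the potential $q$, with $\mathfrak q=\langle q_g\rangle$. All other $g\ne\mathrm{id}$ contribute $\lesssim|d_c|_+^{-4}$ in total.

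We now compute the mass of $\mathfrak q$. Expand the noiseless evolution of $G(\bar X)$ around a fixed synchronous solution, writing $X=\Gamma+w$. Comparison with (4.6) gives

$$f_2=\beta\psi\cdot\rho F_2+\mathcal DH-\Delta(\text{a quadratic form}).$$

Let $\hat M_k(\theta;Y)$ be the quadratic form on $\mathbb R^2$ given by the symbol of $H+\chi_2$ at frequencies $(k,-k)$. Total differences vanish at these frequencies. By (4.9), along solutions of (2.1) with $\mu=\mu(k)$,

$$\frac d{dt}\hat M_k(t;Y)=-\beta\psi\cdot F_2(Y).$$

Apply Itô's formula to $\hat M_k(t;Y)$ in the periodic regime of (2.2), and average over a period. The result is

$$\langle\hat M_k(\mathbf e)\rangle=\beta\Phi(\mu(k)).\tag{4.12}$$

For the mirror $y_1=0$, summing $q_g$ over $y_1$ selects the pairs $(z,z')$ with $z_2=z_2'$ and $(z_1-z_1')/\delta$ odd. Fourier inversion and (4.12) give

$$2D\gamma_\varepsilon:=\delta\sum_s\mathfrak q(s)=\frac{\beta\sigma^2}{4\pi}\int_{-\pi/\delta}^{\pi/\delta}\Big(\Phi\big(\mu(0,k)\big)-\Phi\big(4\delta^{-2}+\mu(0,k)\big)\Big)dk .$$

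Since $|\Phi(\mu)|\le C/(1+\mu)$, the right side tends to $2\beta\varpi=2D\gamma$.

**Step 5 (Cubic and quartic terms).** The drift not yet accounted for is $\mathcal O(\delta^3)$ everywhere. This is sufficient outside the bulk. In the bulk, carrying (4.3), (4.5) and (4.6) two orders further expresses it as

$$\delta^3[f_3]+\delta^4[f_4-\beta\omega_4]+\mathcal O(\delta^5).$$

The forms $f_3,f_4$ are invariant, local and independent of $y$. The form $f_3$ is even and has only degrees one and three. The form $f_4$ has degree at most four.

Write $\mathcal Wf_3=f^{(3)}+l$, with $f^{(3)}$ cubic and $l$ linear. Put

$$\chi_3=\chi_l+\int_0^{1/\delta}\mathcal W^{-1}U_t^*f^{(3)}\,dt .$$

By Lemma 5 and (4.10),

$$f_3+(\mathcal D+\mathcal C)\chi_3=\nabla\!\cdot\!V_l+\mathcal W^{-1}U^*_{1/\delta}f^{(3)}.$$

By (3.7), the integrand in $\chi_3$ has size $(1+t)^{-3/2}$ at scale $1+\sqrt t$. Estimate (4.4) has three consequences.

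- The term at $t=1/\delta$ contributes $\mathcal O(\delta^{3+27/20})$ to the drift.
- The terms beyond $\mathcal R_1$ in (4.3) contribute $\mathcal O(\delta^5)$, since $t^{-3/2+1/4}$ is integrable at infinity.
- The part of $\mathcal R_1\chi_3$ coming from $t\ge K^{20}$ has value $\lesssim K^4\int_{K^{20}}^\infty t^{-3/2+1/5}dt\lesssim K^{-2}$.

Move $\nabla\!\cdot V_l$ outside the brackets by (4.5), and set $E_1=\delta^3[V_l]$. Outside the bulk, adding and subtracting $\nabla\!\cdot E_1$ costs $\mathcal O(\delta^3)$.

At order $\delta^4$ there remains $\tilde f_4-\beta\omega_4$, where $\tilde f_4$ is invariant, of degree at most four, and of size $1$ at scale $K^{10}$. Write $\mathcal W\tilde f_4=c_4(\theta)+f^+$, where $f^+$ has no constant term. Choose

$$\beta\omega_4=\langle c_4\rangle,\qquad\chi_4=-\int_0^\theta(c_4-\langle c_4\rangle)+\int_0^{K^{60}}\mathcal W^{-1}U_t^*f^+\,dt .$$

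Then $\tilde f_4-\beta\omega_4+(\mathcal D+\mathcal C)\chi_4=\mathcal W^{-1}U^*_{K^{60}}f^+$. By (3.7) and (4.4), its value is $\lesssim K^{-20}K^{16}$. The other terms of $\delta^4\mathcal M[\chi_4]$ are $\mathcal O(\delta^5)$.

Finally, set

$$\mathcal Z=Z-\Delta[\tilde B]+\delta^2[\chi_2-\tilde q]+\mathbf 1_{\rm bulk}\big(\delta^3[\chi_3]+\delta^4[\chi_4]\big).$$

Then $\mathcal Z-Z=\mathcal O(\delta)$, so $D\Delta(Z-\mathcal Z)$ can be included in $\nabla^2E_2$. For small $\kappa$, the drift has the stated form.

The coefficient $\mathfrak g(y,z)$ is $\sigma\,\partial\mathcal Z(y)/\partial v(y+z)$. Differentiation through $\theta$ produces $\rho$ and its first two differences. Differentiation in $w$ of $\delta^j[\chi_j]$ produces $\delta^{j-1}$ times a summable kernel. With (4.1), this gives the majorant $\mathfrak g_0$. ∎

## 5. The large coupling limit

We use the macroscopic variables $\tau=\delta^4t$ and $\mathbf x=\delta^2y$. Write

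$$L=L_\varepsilon,\qquad L_*=\min(L,1),\qquad\tau_*=L_*^2,\qquad t_*=\delta^{-4}\tau_*=\min(\ell^2,\delta^{-4}).$$

Let $\mathcal S_\tau u=\log Y(\tau)$, where $Y$ solves $\partial_\tau Y=D\Delta Y$ on $[0,L]^2$, with $\partial_{\mathbf n}Y=\gamma_\varepsilon Y$ and $Y(0)=e^u$. The maps $\mathcal S_\tau$ preserve order and commute with constants. They are therefore nonexpanding in supremum norm and in oscillation. After reflection,

$$Y(\tau,\mathbf x)=\mathcal G_\tau*Y(0)(\mathbf x)+2D\gamma_\varepsilon\int_0^\tau\!\!\int_{\rm mirrors}\mathcal G_{\tau-s}(\mathbf x-\mathbf x')Y(s,\mathbf x')\,d\mathbf x'\,ds,\tag{5.1}$$

where $\mathcal G$ is the Gaussian heat kernel.

### 5.1. Approximate solutions of the limit equation

Call $u$ an *$\mathfrak e$-orbit* if $u(0)=0$ and

$$\|u(k\tau_*+s)-\mathcal S_su(k\tau_*)\|_\infty\le\mathfrak e\qquad(k=0,1,\dots,\ \ 0\le s\le\tau_*).\tag{5.2}$$

We need gradient bounds for far more than $1/\mathfrak e$ steps. Part (b) below combines a Li-Yau inequality [14] with a dyadic argument. A logarithmic bound of this kind is known for inviscid equations with bounded forcing [10].

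**Lemma 7.** *Let $u$ be an $\mathfrak e$-orbit, with $\mathfrak e\le1$.*

*(a) If $L\le L_0$, then $\operatorname{osc}(u(\tau)-\log\Psi)\le C(Le^{-c\tau/\tau_*}+\mathfrak e)$.* Here $\Psi$ is the positive Robin eigenfunction for $\gamma_\varepsilon$, and the constants may depend on $L_0$.

*(b) If $L\ge1$, $\gamma_\varepsilon>0$ and $\tau\le\exp(\mathfrak e^{-1/4})$, then $u(\tau)$ is within $C\mathfrak e$ of a function $w$ with $|\partial_jw|\le\gamma_\varepsilon+C\mathfrak e^{1/4}$ for $j=1,2$.*

*In both cases,*

$$|u(\tau,\mathbf x)-u(\tau',\mathbf x')|\le C(L_*+\mathfrak e+|\mathbf x-\mathbf x'|)\qquad\text{when }|\tau-\tau'|\le2\tau_*.\tag{5.3}$$

*Proof.* (a) Rescale to the unit square. The Robin kernel at time $\tau_*$ is then bounded above and below by positive constants. By Birkhoff's theorem [3], such a kernel contracts $\operatorname{osc}\log(Y_1/Y_2)$ by a fixed factor less than one. Moreover $\operatorname{osc}\log\Psi\le CL$, and $|\mathcal S_s\log\Psi-\log\Psi|\le CL$ for $s\le2\tau_*$. Summing a geometric series proves (a) and (5.3).

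(b) For a positive solution of the one-dimensional Robin problem, put $p=\partial_x\log Y$ and $r=\partial_xp$. Then

$$p_\tau=D(p_{xx}+2pp_x),\qquad r_\tau=D(r_{xx}+2pr_x+2r^2).$$

At the endpoints $p=\mp\gamma_\varepsilon$, so $\partial_{\mathbf n}r+2\gamma_\varepsilon r=0$. Since $\gamma_\varepsilon>0$, comparison gives $r\ge-1/(2D\tau)$. The semigroup on the square is a product of one-dimensional semigroups. Hence

$$\partial_j^2\mathcal S_mu_0\ge-\frac1{2Dm}\quad\text{for every }u_0.\tag{5.4}$$

The maximum principle for $p$ also gives $|\partial_j\mathcal S_\tau0|\le\gamma_\varepsilon$. This settles the case $\tau\le1$.

For $1\le m\le\tau$, put $w^m=\mathcal S_mu(\tau-m)$. Nonexpansion gives $\|w^m-u(\tau)\|_\infty\le Cm\mathfrak e$. Let

$$p_m=\max(\gamma_\varepsilon,\|\partial_1w^m\|_\infty),\qquad m'=\min(2m,\tau),\qquad s=m\sqrt{\mathfrak e}.$$

If $x_1+s\le L$, then (5.4) yields

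$$\partial_1w^m(\mathbf x)\le\frac{w^m(x_1+s,x_2)-w^m(\mathbf x)}s+\frac{s}{4Dm}\le p_{m'}+C\sqrt{\mathfrak e}.$$

Otherwise (5.4) and the boundary condition yield $\partial_1w^m\le\gamma_\varepsilon+C\sqrt{\mathfrak e}$. The lower bound is symmetric, so $p_m\le p_{m'}+C\sqrt{\mathfrak e}$. Since $p_\tau=\gamma_\varepsilon$, iteration gives

$$p_1\le\gamma_\varepsilon+C\sqrt{\mathfrak e}\,(1+\log\tau).$$

The second coordinate is treated in the same way. This proves (b) with $w=w^1$.

Finally, $|\mathcal S_sw-w|\le C$ for $s\le2$ and uniformly Lipschitz $w$. The lower bound follows by dropping the last term of (5.1), and the upper bound by Gronwall's lemma. This gives (5.3). ∎

### 5.2. Removing the a priori assumption

Let $u=\log Z$ in macroscopic variables, interpolated bilinearly. Put

$$\mathfrak e=L_*K^{-1/2}+\delta K_1,\qquad K_1=K^{C_1},\qquad\eta=\kappa/20 .$$

The exponent $C_1$ is one larger than the exponents in Steps 1 and 2 below, which do not depend on it.

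**Proposition 8.** *Let $c_0\varepsilon^{-1/2}\le n\le\exp(\varepsilon^{-\eta})$. Suppose that either $L_\varepsilon$ is bounded or $\gamma>0$. With probability tending to one, (4.1) and (5.2) hold for all $t\le t_{\max}$.*

*Proof.* Stop the process when one of these inequalities first becomes an equality. We show that both are strict up to the stopping time. For small $\varepsilon$, Lemma 7 applies up to that time.

Each stopped stochastic integral below has a deterministic bound $b_0^2$ on its bracket. It exceeds $K^{1/4}b_0$ with probability at most $2\exp(-K^{1/2}/2)$. We take a union bound over sites and times on a grid of mesh $\delta^{10}$. This involves $\exp(C\varepsilon^{-\eta})$ events. The stochastic convolutions solve linear equations with coefficients $O(\delta^{-2})$, so the same martingale inequality makes their variation between grid times negligible. We work on the resulting event.

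**Step 1 (Duhamel's formula).** Let $t_0$ be a multiple of $t_*$, let $t\in[t_0,t_0+2t_*]$, and fix a site $y_0$. Put $Z_0=Z(t_0,y_0)$. By (5.3), on this time interval,

$$|\log(Z(s,y)/Z_0)|\le C(1+\delta^2|y-y_0|).\tag{5.5}$$

Let $\rho_s=e^{sD\Delta}$. Shifting the contour in its Fourier integral gives, for every $M$,

$$|\nabla^j\rho_s(z)|\le C_M\,\delta^2(s+\delta^2)^{-1-j/2}e^{-M|z|/\sqrt{s+\delta^2}} .\tag{5.6}$$

Since $\delta^2\sqrt{t_*}=L_*\le1$, these tails absorb the growth in (5.5) for $s\le2t_*$. For such $s$, the weighted kernel gives mass $O(R/\sqrt s)$ to $\{d\le R\}$, $R\ge1$. It gives mass $O(\delta^2/(s+\delta^2))$ to any translate of a $\mathfrak G$-orbit.

Apply Duhamel's formula to (4.2). Relative to $Z_0$, the terms $E_1$ and $E_2$ contribute at most $C\delta^3K^C\sqrt{t_*}$ and $C\delta K^C|\log\delta|$. For the noise term, use the orbit bound at each fixed $z$ and then Minkowski's inequality in $z$. Its bracket is at most

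$$CZ_0^2\Big(\sum_z\mathfrak g_0(z)\Big)^2\int_0^{2t_*}\frac{\delta^2\,ds}{s+\delta^2}\le\delta^2K^CZ_0^2 .$$

Thus, at $y_0$,

$$Z(t)=\rho_{t-t_0}Z(t_0)+\int_{t_0}^t\rho_{t-s}\big(\delta^2qZ+E_0\big)(s)\,ds+O(\delta K^CZ_0).\tag{5.7}$$

**Step 2 (Limit equation).** The contribution of $E_0$ to (5.7) is

$$\lesssim\big(L_*^2K^{-1}+L_*\delta^{1/4}K^C+\delta^2\big)Z_0 .$$

For $s\ge1$, the kernel $\delta^{-2}\rho_s(z)$ differs from the Gaussian kernel by $O(\delta s^{-3/2}e^{-M|z|/\sqrt s})$, by the same Fourier argument. For $s\le1$, we use $|\nabla^\pm\log Z|\le C\delta K$. Hence the first term of (5.7) may be replaced by its Gaussian version, at a cost $O(\delta KZ_0)$.

Next replace each profile $\mathfrak q$ by the mass $2D\gamma_\varepsilon$ on its mirror. Its tail beyond distance $\delta^{-3/4}$ is smaller than any power of $\delta$. At time lag $s\ge1$, its first moment and (5.6) bound the replacement error by

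$$\lesssim\delta^2s^{-1/2}\big(s^{-1/2}+\delta K\big)Z_0.$$

Lags $s\le1$ contribute $\lesssim\delta^2Z_0$. The total error is $O(\delta K^CZ_0)$.

Therefore $e^u$ satisfies (5.1), started at time $\delta^4t_0$, with relative error $\lesssim L_*/K+\delta K^C=o(\mathfrak e)$. Use the supremum norm weighted by $1/Z(t_0,\cdot)$. By (5.5), the mirror integral in (5.1) has norm at most $C(\tau-s)^{-1/2}$. Gronwall's lemma gives (5.2) with $o(\mathfrak e)$ in place of $\mathfrak e$.

**Step 3 (Phase increments).** Choose $t_0$ with $t_*\le t-t_0\le2t_*$, or $t_0=0$ if $t<t_*$. By (5.6), the gradient of the integral in (5.7) is

$$\lesssim Z_0\int_0^{2t_*}s^{-1/2}\big(\delta^4+\delta^2(1+s)^{-1/2}\big)ds\lesssim\delta^2Z_0 .$$

The first term of (5.7) is constant if $t_0=0$. Otherwise (5.3) bounds its gradient by $C(L_*+\mathfrak e)Z_0/\sqrt{t_*}$. For $|z|\le2\sqrt{t_*}$, it follows that

$$|\theta(y+z)-\theta(y)|\lesssim\delta K_1+\delta^2|z|.$$

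This extends to all $z$, by periodicity if $L\le1$ and by (5.3) if $L\ge1$. Since $|X-\Gamma(\theta)|\le\delta K$, we obtain

$$|\xi^y(z)|\lesssim K_1+\delta|z| .\tag{5.8}$$

For $|z|\ge K_1^{10}$, this is a strict improvement of (4.1).

**Step 4 (Short distances).** Let $|z|\le K_1^{10}$. By periodicity we may also assume $|z|\le2\ell$. Put $S=K_1^{22}$. Choose a multiple $s$ of $S$ with $S\le t-s\le2S$, or $s=0$ if $t<S$. With $\theta_0=\theta(s,y)$, define

$$w(t',z)=\delta^{-1}\big(X(t',y+z)-\Gamma(\theta_0+t'-s)\big),\qquad s\le t'\le t.$$

The equation for $\theta$ gives $|\theta(t',y)-\theta_0-(t'-s)|\le\delta K^C$. Hence

$$|w(t',z')|\le K^C|z'|_+\ \text{ for all }z',\qquad\xi^y(t,z)=(\Pi_{\theta_0+t-s}w(t))(z)+O(\delta K^C).$$

Apply Duhamel's formula to $w$ with the propagator $U$, and then apply $\Pi$. The nonlinear terms $\delta F_2+\delta^2F_3$ contribute $O(\delta K^C)$. The initial term vanishes if $s=0$. Otherwise (3.4) and (5.8) bound it by

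$$\lesssim|z|_+S^{-1/2}(K_1+\delta\sqrt S)\lesssim1.$$

Conditionally on the past at time $s$, the noise term is Gaussian. Apply weighted Cauchy-Schwarz on each $\mathfrak G$-orbit, followed by (3.5). Since $|z|\le2\ell$, the variance is at most

$$C\int_0^{2S}\Big(1+\frac{r}{\ell^2}\Big)\frac{\min(1,|z|_+^2/r)}{r+\delta^2}\,dr\lesssim1 .$$

For sufficiently small $\kappa$ we conclude that $|\xi^y(t,z)|\lesssim K^{1/4}$. Both inequalities are therefore strict, and the process is not stopped before $t_{\max}$. ∎

Proposition 8 shows that every neuron stays within $\delta K$ of $\Gamma$ in each of the three cases of Theorem 2. The first assertion of that theorem is to be read under the hypotheses of these cases. We do not prove it when $L_\varepsilon\to\infty$ and $\gamma\le0$.

*Proof of Theorem 1.* A bounded interval of $\tau$ contains boundedly many steps. By (5.2) and nonexpansion, $u(\tau)=\mathcal S_\tau0+o(1)$ uniformly. Since $L_\varepsilon\to L$ and $\gamma_\varepsilon\to\gamma$, the right side converges uniformly to $\beta h$. Finally, $X=\Gamma(\omega t+u/\beta)+O(\delta K)$ by (4.1). ∎

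## 6. Characterization of the limit: clamping, locking and waves

### 6.1. The three regimes

*Proof of Theorem 2.* Parts 1 and 2 follow from Proposition 8 and Lemma 7(a).

For part 3, let $m=4L/(D\gamma)$, so that $m\le\tau:=\varepsilon^2t_\varepsilon$. Write $g=\gamma_\varepsilon$. The Robin heat kernel on $[0,L]$ satisfies

$$k_m(x,x')=e^{Dg^2m+O(\log L)}\big(e^{-g(x+x')}+e^{-g(2L-x-x')}\big).\tag{6.1}$$

For the upper bound, note that there are two positive eigenvalues, both equal to $Dg^2+O(e^{-gL})$. Their normalized eigenfunctions are

$$\sqrt g\,\big(e^{-gx}\pm e^{-g(L-x)}\big)+O(Le^{-gL}).$$

The rest of the spectrum contributes $O(1)$, and the sum in parentheses in (6.1) is at least $2e^{-gL}$.

For the lower bound, unfold the interval and retain just one of the positive point potentials. Its bound state contributes $ge^{Dg^2m}e^{-g(x+x')}$, or the reflected expression. The remainder is $O(1)$, which is negligible for our choice of $m$. This proves (6.1).

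Now $u(\tau)=\mathcal S_mu(\tau-m)+o(L)$. By (6.1), on each horizontal line there are constants $A_1,A_2$ with

$$u(\tau,x_1,x_2)=\max(A_1-\gamma x_1,\;A_2+\gamma x_1)+o(L),$$

uniformly in $x_2$. Let $w$ be given by Lemma 7(b). Then $w=u(\tau)+o(1)$ and $|\partial_1w|\le\gamma+o(1)$. Let $x_*$ minimize the displayed maximum on $[0,L]$. The last two estimates imply

$$\int_0^{x_*}|\partial_1w+\gamma|\,dx_1+\int_{x_*}^L|\partial_1w-\gamma|\,dx_1=o(L).\tag{6.2}$$

On these two intervals we may therefore replace $dx_1$ by $\mp\gamma^{-1}dw$, at a cost $o(L)$. For each fixed real $c\ne0$, this gives $\int_0^Le^{icw}dx_1=o(L)$.

Take $c=2\pi j/(\beta T)$, with $j$ a nonzero integer, and integrate in $x_2$. Every nonzero Fourier coefficient of the empirical phase distribution tends to zero. Since $X=\Gamma(\theta)+o(1)$, part 3 follows. ∎

Estimate (6.2) also holds in the second coordinate. Most of the sheet is thus covered by diagonal plane waves, whose phase slope along each axis has magnitude $|\varpi|/(DJ^{3/2})$ per neuron.

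### 6.2. The assumptions near a Hopf bifurcation

*Proof of Proposition 3.* The notation introduced here is local to this proof. At $I_H$, put

$$p=\tfrac12N''(v_*),\qquad\Omega=\sqrt{b-a^2},\qquad d=\tfrac12(1-ia/\Omega).$$

Then $p^2=\lambda^2-\lambda+1-3a>0$. The eigenvalues are $\pm i\Omega$, and they cross the imaginary axis transversally because $p\ne0$. The component of $\mathbf e$ on the eigenvector $(1,a-i\Omega)$ is $d$. The voltage entry of the resolvent is $R(s)=(s+a)/(s^2+\Omega^2)$.

Eliminating the zeroth and second harmonics gives coordinates $X=\mathcal T(z)$, $z\in\mathbb C$, in which the nonlinear part of the vector field is $-G|z|^2z+O(|z|^4)$. At $I_H$,

$$G=dg,\qquad g=3-p^2\big(4R(0)+2R(2i\Omega)\big)=3-\frac{10ap^2}{3\Omega^2}+\frac{4ip^2}{3\Omega}.$$

Condition (2.6) gives

$$\operatorname{Re}g>0,\qquad\operatorname{Im}g>0,\qquad\operatorname{Re}G=\tfrac32-ap^2/\Omega^2>0.$$

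The bifurcation is supercritical, and the stable cycle is $z=re^{i\Omega_rt}+O(r^2)$, with $r\to0$ and $\Omega_r\to\Omega$.

**Step 1 (Stability).** In the rotating frame, (2.1) reads

$$\zeta'=-r^2G(\zeta+\bar\zeta)-\mu d\big(\zeta+e^{-2i\Omega_rt}\bar\zeta\big)+O(r^3+|\mu|r)|\zeta| ,$$

where bars now denote complex conjugation. Its averaged operator is $\mathcal B\zeta=-r^2G(\zeta+\bar\zeta)-\mu d\zeta$. The monodromy satisfies

$$M(0)=\mathrm{Id}+T\mathcal B|_{\mu=0}+O(r^3),\qquad M(\mu)-M(0)=-\mu T\big(d+O(r+|\mu|)\big).$$

Since $\det(M(0)-\mathrm{Id})=0$ exactly, for small $r,\mu>0$ we obtain

$$\det(M(\mu)-\mathrm{Id})=T^2|d|^2\mu\,(2r^2\operatorname{Re}g+\mu)(1+o(1))>0 .$$

Also $\det M(\mu)=e^{-\mu T}\det M(0)\in(0,1)$, and $M(\mu)$ is close to the identity. Both multipliers therefore lie in the open unit disc for $0<\mu\le\mu_0$, uniformly for small $r$.

At $r=0$, the matrix $A-\mu P$ has trace $-\mu$ and determinant $\Omega^2+a\mu$. Continuity gives stability on compact intervals of $\mu\ge\mu_0$. The energy identity in Lemma 4 gives it for large $\mu$.

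**Step 2 (The coefficients $D$ and $\Lambda$).** The left eigenvector of $M(0)$, normalized on $\Gamma'$, acts in the rotating frame as

$$\psi\cdot\zeta=\frac{\operatorname{Im}(\bar G\zeta)}{\Omega r\operatorname{Re}G}+O(|\zeta|).\tag{6.3}$$

The nonoscillating leading parts of $P\Gamma'$ and $P\Gamma''$ are $i\Omega rd$ and $-\Omega^2rd$. Hence

$$D\to\frac{|d|^2\operatorname{Re}g}{\operatorname{Re}G}>0,\qquad\Lambda\to\frac{\Omega|d|^2\operatorname{Im}g}{\operatorname{Re}G}>0 .$$

**Step 3 (The flux).** We have $\Phi=\langle\mathbb E\,\psi\cdot F_2(Y)\rangle$. Differentiate twice the relation between $F$ and its normal form. This shows that $\psi\cdot F_2$ equals its normal-form counterpart plus the derivative, along (2.1) with $\mu=0$, of the quadratic form $\frac12\psi\cdot D^2\mathcal T$. The latter has norm $O(1/r)$.

Let $\|C_\mu\|$ be the maximal norm of the periodic covariance matrix in (2.2). Itô's formula bounds the mean of that derivative by $Cr^{-1}(1+|\mu|\|C_\mu\|)$. In the rotating frame, the normal-form quadratic term is $-Gr(2|\zeta|^2+\zeta^2)+O(r^2|\zeta|^2)$. By (6.3),

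$$\Phi(\mu)=-\frac{|G|^2}{\Omega\operatorname{Re}G}\big\langle\mathbb E\operatorname{Im}\zeta^2\big\rangle+O\Big(r\|C_\mu\|+\frac{1+|\mu|\|C_\mu\|}r\Big).\tag{6.4}$$

Put $\mu=r^2m$. By the monodromy expansion, the covariance is asymptotic to the stationary covariance for the drift $\mathcal B$ and isotropic noise of variance $|d|^2/2$ in each real direction. Solving its three Lyapunov equations gives

$$r^2\,\mathbb E\operatorname{Im}\zeta^2\to-\frac{|d|^2\operatorname{Im}g}{(2\operatorname{Re}G+m)(2\operatorname{Re}g+m)} .$$

Consequently, locally uniformly for $m>0$,

$$r^2\Phi(r^2m)\to\Phi_0(m):=\frac{|G|^2|d|^2\operatorname{Im}g}{\Omega\operatorname{Re}G\,(2\operatorname{Re}G+m)(2\operatorname{Re}g+m)}>0 .$$

It remains to control the two ends of the integral in (2.3).

*Small $m$.* Regard the periodic Lyapunov equation as a linear system with complex parameter $m$. Its limiting determinant is proportional to $m(2\operatorname{Re}G+m)(2\operatorname{Re}g+m)$. By Rouché's theorem, its only singularity in a fixed small disc is $m=0$. This singularity is removable for $\Phi$ by (2.4). On the boundary circle, $\|C_\mu\|=O(r^{-2})$, so (6.4) bounds $r^2\Phi$. The maximum principle gives the same bound inside.

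*Large $m$, with $\mu\le\mu_0$.* For $m\ge m_1$ large, $\|M(\mu)\|\le1-c\mu$. Hence $\|C_\mu\|\le C/\mu$ and $|\Phi|\le C/\mu+C/r$. This range contributes at most $C(m_1^{-1/2}+\sqrt{\mu_0})$ to $r\int|\Phi(k^2)|\,dk$.

*The range $\mu\ge\mu_0$.* Here $|r\Phi(\mu)|\le C(\mu_0)/\mu$. Moreover $r\Phi(\mu)\to0$ pointwise, because $N''(\Gamma_1)S_\mu$ tends to a constant and $r\psi_1$ tends to a sinusoid of mean zero.

Let $r\to0$, and then $m_1\to\infty$ and $\mu_0\to0$. We obtain

$$r\varpi\to\frac{\sigma^2}{4\pi}\int_0^\infty\Phi_0(k^2)\,dk>0 .\qquad∎$$

## 7. Discussion

When $\gamma>0$, strong coupling keeps every neuron of the sheet near its deterministic cycle throughout the range of Theorem 2. In this local sense, the conclusion of [20] remains valid. The noise nevertheless decides the collective state. According to the limit of $n/J^{3/2}$, the population is clamped at one phase, locked into a nonuniform profile, or spread uniformly over the cycle. The limits of large size and large coupling therefore cannot be taken independently.

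Several restrictions remain. We have treated the square with synchronous initial data. The theorems apply to any cycle satisfying their hypotheses, but we have verified those hypotheses only near a Hopf bifurcation, and not for relaxation cycles. The regime $L_\varepsilon\to\infty$ with $\gamma\le0$ is not covered.

Formula (2.3) has the form of the perimeter term in Weyl's law for the sum of the frequency shifts of all modes. We therefore expect (2.5) to hold in smooth planar domains, where the shape of the tissue would select the pattern through its principal Robin eigenfunction. In three dimensions the corresponding integral generically diverges logarithmically, which suggests the threshold $n\asymp J^2/\log J$. On a torus the boundary source is absent, and we expect the threshold $J\asymp\log n$. We have not proved these three statements.
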